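# Average Treatment Effects without Interference Detection: Minimax Rates under Independent Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating interference is often regarded as the first step in estimating an average treatment effect (ATE). We ask how well the ATE can be estimated when the interference may be too weak to locate. In the linear model of Zhang, Yang and Yao, we let $N\ge4n$ units be assigned by fair coins in each of $n$ rounds. The errors are independent, and each unit has at most $s$ unknown interference neighbors. When $N$ is polynomial in $n$ and $s\le n^{1-c}$, the minimax error has three phases. Its order is $n^{-1/2}$ if $s\sqrt N\log N\le n$, is $s\sqrt{N/(n^3\log n)}$ if $s\sqrt N\ge n^{1+c}$ and $N\le n^2$, and is $s/\sqrt{n\log(es)}$ if $N\ge n^2$. Between the first two phases our bounds differ by at most a factor of order $\log^{3/2}n$. When $s\sqrt N\log N=o(n)$, we give confidence intervals that need no minimum signal strength. Their variance is optimal for homoscedastic Gaussian errors if $s\to\infty$, and in that case no interval that is valid conditionally on the treatments has root-$n$ length.

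*Keywords:* interference, high dimension, minimax rate, moment matching.

## 1 Introduction

In spatial experiments, the treatment given to one region can change the outcomes of others, and the regions involved are seldom known. Zhang, Yang and Yao (2024) model this by giving each of $N$ units its own sparse regression on all $N$ treatments, observed over $n$ rounds. They detect the interference neighbors and then estimate the ATE by least squares on the detected sets. Their detection guarantee requires every nonzero effect to exceed a threshold, and they leave inference on the ATE open. Effects below the threshold still enter the ATE, and there may be $Ns$ of them. This raises a question that comes before the choice of a detection method: *how much do these data reveal about the ATE when the interference need not be detectable?*

Related work falls into three groups. The first studies minimax estimation when the network is given (Cortez-Rodriguez et al. 2023; Kandiros et al. 2026; Karwa and Airoldi 2026).

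The second allows an unknown network. Sävje et al. (2021) estimate direct effects. Yu et al. (2022) and Cortez et al. (2022) estimate total effects using baseline outcomes or varying treatment probabilities, neither of which is available here. Agarwal et al. (2024) and Wang et al. (2026) study bandit regret under unknown sparse interference. The latter use essentially our model, and point out that the effects are no longer sparse once they are summed over units.

The third concerns linear functionals of sparse vectors. For one sparse regression, Cai and Guo (2017) obtain the minimax interval length $s\sqrt{\log N/n}$ for a dense functional such as the sum of the coefficients. Averaging unit-wise lasso estimates gives this rate for the ATE, and it is the best general guarantee we know of when $N>n$. The sequence-model results of Collier et al. (2017) give the rate $n^{-1/2}$ for orthogonal treatment columns, which requires $N\le n$.

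In this paper, we study the case $N\ge4n$ under fair-coin assignment and independent errors. The difficulty is governed by
$$x=s\min\{1,\sqrt N/n\}.$$

Our contributions are as follows. Firstly, we prove the lower bound $n^{-1/2}\{1+x/\sqrt{\log(e+x)}\}$ for $s\le n$. It holds even when the direct effects are known, so a low-rank assumption on them cannot improve it. Secondly, we match this bound up to constants in the three phases described in the abstract, for polynomial $N$ and $s\le n^{1-c}$. In the second phase, adding units makes their average effect harder to estimate. Thirdly, we construct an asymptotically normal estimator when $s\sqrt N\log N=o(n)$. Lastly, we show that for $s\le\min(n,\sqrt N)$, inference conditional on the treatments cannot beat the third-phase rate, even inside the first phase.

Several tools are borrowed. Our correction step is the debiasing step for a known design covariance (see Cai and Guo 2017), with cross-fitting (Chernozhukov et al. 2018). Trigonometric approximation and moment matching come from nonsmooth functional estimation (Lepski et al. 1999; Cai and Low 2011). The information inequality is of van Trees type (Gill and Levit 1995). The gap between conditional and design-based inference is in the spirit of Robins and Ritov (1997).

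Section 2 states the problem, Section 3 gives the estimators, and Section 4 presents the theory. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Sparse Treatment Effect Model

### 2.1 The model

Label the grid cells by $j=1,\dots,N$. In round $i=1,\dots,n$, the treatment vector is $M_i\in\{-1,1\}^N$, and
$$Y_{ij}=X_{ij}^\top\beta_j+M_i^\top\theta_j+\varepsilon_{ij}.\tag{1}$$
The state variables $X_{ij}\in\mathbb R^d$ are fixed and may include an intercept. The entry $\theta_{jj}$ is the direct effect, and $\theta_{jk}$ for $k\ne j$ is the interference effect of unit $k$ on unit $j$. As in Zhang et al. (2024), the ATE is
$$\tau=\frac1N\sum_{j=1}^N\mathbf 1^\top\theta_j .$$

**Assumption 1** (Independent design). The $M_{ik}$ are independent fair signs, independent of the errors.

**Assumption 2** (Sparse interference). Each unit $j$ has at most $s$ indices $k\neq j$ with $\theta_{jk}\ne0$.

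Let $\Theta(s)$ be the set of all $(\beta,\theta)$ satisfying Assumption 2. Effect sizes are unrestricted, and one unit may influence many others. Throughout, $n\to\infty$, $N\ge4n$ and $1\le s\le n$. A bar denotes an average over the units $j$.

### 2.2 The minimax error

Fix $\alpha\in(0,1)$. For independent $\mathcal N(0,\sigma^2)$ errors, define
$$r^*=\inf\Big\{r:\ \inf_{\hat\tau}\sup_{\Theta(s)}\mathbb P(|\hat\tau-\tau|>r)\le\alpha\Big\}.$$
This is the smallest half-length of a fixed-length confidence interval with uniform coverage $1-\alpha$. The probability includes the random assignment. Let $r^*(M)$ be the same quantity with probabilities conditional on the treatment matrix $M$.

## 3 Estimation and Inference Procedures

The procedures use $s$ and an upper bound $\sigma$ on the error standard deviations. In this section the outcomes are scaled so that $\sigma=1$. We split the rounds into five blocks of size $m=n/5$, assumed to be an integer. The tuning constants $A_1,A_2$ are sufficiently large and $\epsilon>0$ is sufficiently small.

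### 3.1 Estimation procedure

We first fit each unit separately. We then estimate the *average* fitting error, whose regression has noise of order only $N^{-1/2}$. A final step removes the remaining bias.

**Algorithm 1.**

1. On block 1, let $\mathcal P_j$ project onto the state variables of unit $j$. Minimize $m^{-1}\|(I-\mathcal P_j)(Y_j-M\theta)\|_2^2+\lambda\|\theta\|_1$ with $\lambda=A_1\sqrt{\log N/m}$. Keep the $s+1$ entries largest in absolute value to obtain $\hat\theta_j$, and put $\check\theta=N^{-1}\sum_j\hat\theta_j$.
2. On block 2, regress $Y_j-M\hat\theta_j$ on the state variables to obtain $\hat\beta_j$. On blocks 3–5, put $R_{ij}=Y_{ij}-X_{ij}^\top\hat\beta_j-M_i^\top\hat\theta_j$.
3. Using block 3, choose a center $z\in\mathbb R^N$ and a compact, convex, symmetric set $\mathcal K$.
4. On block 4, let $\tilde\delta$ minimize $\sum_i(\bar R_i-M_i^\top u)^2$ over $u\in z+\mathcal K$.
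5. On block 5, put $\hat e_i=\bar R_i-M_i^\top\tilde\delta$ and compute
$$\mathbf 1^\top(\check\theta+\tilde\delta)+\frac1m\sum_i(\mathbf 1^\top M_i)\,\hat e_i .$$
6. Rotate the blocks cyclically and average the five results.

The estimator $\hat\tau_1$ uses $z=0$ and $\mathcal K=\{u:\|u\|_1\le A_2s\sqrt{\log N/n}\}$.

### 3.2 Confidence interval

Each round belongs to the last block exactly once, so it has one residual $\hat e_i$. Put $\hat\sigma^2=(N/n)\sum_{i=1}^n\hat e_i^2$. The interval is $\hat\tau_1\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n$.

### 3.3 Estimation with many units

Let $\delta_j=\theta_j-\hat\theta_j$ and $a_{jk}=\sqrt m\,\delta_{jk}$. Linear estimates of the $a_{jk}$ are contaminated by the other effects on unit $j$, and this contamination accumulates over $N$ columns. We therefore approximate the identity map by a function that is flat at zero.

Let $D$ be the smallest even integer with $D\ge2\kappa/c$, where $\kappa$ and $c$ are the constants of Assumption 5 below. Let $\omega^2=1+\epsilon\log s$. Solve the Vandermonde system $\sum_{l=1}^D\gamma_ll=1$ and $\sum_{l=1}^D\gamma_ll^{2r+1}=0$ for $1\le r<D$. Define
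$$\phi(a)=\frac1\omega\sum_{l=1}^D\gamma_l\sin(l\omega a),\qquad g(a)=a-\phi(a),\qquad \chi(a)=\sin^D(\omega a).$$
Both $g$ and $\chi$ are $O(a^D)$ at zero. Each has the form $f(a)=F_*a+\sum_{|l|\le D}F_le^{\mathrm il\omega a}$.

On block 3, put $W_{ijk}=M_{ik}R_{ij}/\sqrt m$. We estimate $\bar f_k=N^{-1}\sum_jf(a_{jk})$ by
$$\hat f_k=\frac1N\sum_j\Big\{F_*\sum_iW_{ijk}+\sum_{|l|\le D}F_l\prod_i(1+\mathrm il\omega W_{ijk})\Big\}.$$
The second estimator is
$$\hat\tau_2=\mathbf 1^\top\check\theta+m^{-1/2}\sum_k\hat g_k .$$

The third estimator combines the two ideas. Put $t=n^{c/8}N^{-1/2}$ and $h_k=(\hat\chi_k-t)_+$. Then $\hat\tau_3$ is the output of Algorithm 1 with $z_k=m^{-1/2}\operatorname{sign}(\hat g_k)(|\hat g_k|-t)_+$ and
$$\mathcal K=\frac{A_2}{\omega\sqrt m}\Big[\big\{(h_k^{1/D}u_k)_k:\|u\|_{D/(D-1)}\le(4s)^{1-1/D}\big\}+\big\{u:\|u\|_1\le s/\log n\big\}\Big].$$
The weights $h_k$ measure how much unexplained influence unit $k$ has on the population. They do not identify the units it affects.

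## 4 Theoretical Analysis

Assumptions 1 and 2 hold throughout. Stochastic orders are uniform over $\Theta(s)$. Constants depend only on $d,K_0,c,\kappa$ and the probability levels.

### 4.1 Estimation error bounds

**Assumption 3.** We have $\varepsilon_{ij}=\sigma_j\xi_{ij}$ with $\sigma_j\le\sigma$. The $\xi_{ij}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K_0$.

**Assumption 4.** The dimension $d$ is fixed. The state matrix $X_j^{(b)}$ of unit $j$ on block $b$ has full column rank, and $\|X_j^{(b)}(X_j^{(b')})^+\|_{\rm op}\le K_0$ for all $j,b,b'$.

Here $+$ denotes the pseudoinverse. Assumption 4 says that the blocks have comparable state variables. Write $\bar\sigma^2=N^{-1}\sum_j\sigma_j^2$.

**Theorem 1.** *Suppose that Assumptions 3 and 4 hold and $s\log N\le c_0n$ for a small constant $c_0$. Then*
$$\hat\tau_1-\tau=O_p\Big\{\frac\sigma{\sqrt n}\Big(1+\frac{s\sqrt N\log N}{n}\Big)\Big\}.$$
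*If $s\sqrt N\log N=o(n)$ and $\bar\sigma/\sigma$ is bounded away from zero, then $\hat\sigma/\bar\sigma\to1$ in probability and $\sqrt n(\hat\tau_1-\tau)/\hat\sigma\Rightarrow\mathcal N(0,1)$, uniformly over $\Theta(s)$.*

Theorem 1 justifies the interval of Section 3.2 without any lower bound on the nonzero effects. For larger $N$ we use a growth condition.

**Assumption 5.** We have $N\le n^\kappa$ and $s\le n^{1-c}$ for constants $\kappa\ge2$ and $c\in(0,1)$.

**Theorem 2.** *Suppose that Assumptions 3–5 hold.*

*(a) $\hat\tau_2-\tau=O_p\{\sigma s/\sqrt{n\log(es)}\}$.*

*(b) If $N\le n^2$ and $s\sqrt N\ge n^{1+c}$, then $\hat\tau_3-\tau=O_p\{\sigma s\sqrt{N/(n^3\log n)}\}$.*

For bounded $s$, part (a) gives the root-$n$ rate at every polynomial $N$, with no logarithmic loss.

### 4.2 Lower bounds and minimax rates

**Theorem 3.** *Let the errors be independent $\mathcal N(0,\sigma^2)$. The following hold even if $\beta$ and all direct effects are known to be zero.*

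*(a) For some $c_1>0$ and all large $n$,*
$$r^*\ge c_1\frac\sigma{\sqrt n}\Big\{1+\frac{x}{\sqrt{\log(e+x)}}\Big\}.$$

*(b) If $s\to\infty$, then*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\inf_{\hat\tau}\sup_{\Theta(s)}\mathbb E\min\{n(\hat\tau-\tau)^2/\sigma^2,\ r^2\}\ge1 .$$

Thus root-$n$ estimation is impossible when $x\to\infty$. Part (b) shows that $\hat\tau_1$ has the optimal asymptotic variance when $s\to\infty$ and $s\sqrt N\log N=o(n)$.

The prior behind part (a) has $2n$ influential units, whose treatment columns span $\mathbb R^n$. A small change in their influence cancels, in the mean outcome, a weak spillover spread over all the other units. Moment matching hides both changes from the higher moments of the outcomes.

Combining Theorems 1–3 gives the minimax rates.

**Corollary 1.** *Under Assumptions 4 and 5,*
$$r^*\asymp\frac{\sigma}{\sqrt n}\times\begin{cases}1,& s\sqrt N\log N\le n,\\[3pt] \dfrac{s\sqrt N}{n\sqrt{\log n}},& s\sqrt N\ge n^{1+c}\text{ and }N\le n^2,\\[8pt] \dfrac{s}{\sqrt{\log(es)}},& N\ge n^2 .\end{cases}$$
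*In all remaining cases, the bound of Theorem 3(a) is attained within a factor $O(\log^{3/2}n)$.*

If the neighbors were known, unit-wise least squares would have standard error of order $\sigma\sqrt{s/(nN)}$. With unknown neighbors, the worst-case gain from averaging over units is lost in the first phase, and it turns into a cost in the second.

### 4.3 Conditional inference

Theory for high-dimensional regression often holds the design fixed. For the ATE, this changes the answer.

**Theorem 4.** *Suppose that $s\le\sqrt N$. For every $\alpha'>0$ there is $c_2>0$ such that, for large $n$, with probability at least $1-\alpha'$ over $M$,*
$$r^*(M)\ge c_2\,\sigma s/\sqrt{n\log(es)} .$$

When $s\to\infty$ and $s\sqrt N\log N=o(n)$, the interval of Section 3.2 is therefore shorter, by a diverging factor, than any fixed-length interval valid conditionally on $M$. Its coverage relies on the treatments being randomized independently of the interference structure.

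## 5 Concluding Remarks

Under independent assignment, estimating the ATE does not require detecting the interference. What limits accuracy is the unexplained influence of units that affect many others.

Several questions remain. Firstly, we have not determined the exact logarithmic factors between the first two phases. Secondly, the procedures use $s$, $\sigma$ and unspecified tuning constants, and we report no numerical study. The estimators $\hat\tau_2$ and $\hat\tau_3$ serve mainly to establish the rates. Lastly, the rates are specific to independent errors and fair-coin assignment. If the state effects were known, one round with every unit treated would give error $\sigma/\sqrt N$.

## Supplementary Material

We take $\sigma=1$. The letter $C$ denotes a constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### S1 Lemmas for Algorithm 1

On blocks 3–5,
$$R_{ij}=M_i^\top\delta_j+b_{ij}+\varepsilon_{ij},\qquad b_{ij}=X_{ij}^\top(\beta_j-\hat\beta_j),$$
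where $\delta_j$ and $b_j$ depend only on blocks 1 and 2. Put $\rho=C_0s\log N/n$ for a large constant $C_0$, and take $c_0$ small enough that $\rho\le1$.

**Lemma S1.** *With probability tending to one, for all $j$,*
$$\|\delta_j\|_0\le4s,\qquad\|\delta_j\|^2+\|b_j\|^2/m\le\rho.\tag{S1}$$
*Moreover, $\|\bar b\|^2=O_p(\rho+1/N)$.*

*Proof.* By Loh and Wainwright (2012, Lemma 1), with probability tending to one on block 1,
$$\|Mv\|^2/m\ge\tfrac12\|v\|^2-C(\log N/m)\|v\|_1^2\quad\text{for all }v .$$
Sub-Gaussian tail bounds and a union bound give $\max_{j,k}\|\mathcal P_jM_{\cdot k}\|^2\le C\log N$ and $\max_j\|M^\top(I-\mathcal P_j)\varepsilon_j\|_\infty\le m\lambda/4$. The first of these gives $\|\mathcal P_jMv\|^2\le C\log N\|v\|_1^2$. So the displayed inequality also holds for $(I-\mathcal P_j)M$, with a larger $C$.

The basic inequality for the lasso now shows that its error $\Delta$ satisfies $\|\Delta\|_1\le4\sqrt{s+1}\|\Delta\|$ and $\|\Delta\|^2/4\le\frac32\lambda\sqrt{s+1}\|\Delta\|$. Truncation gives the nearest $(s+1)$-sparse vector, so it at most doubles the error. This proves the bounds on $\delta_j$.

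On each later block $b$, we have $b_j=-B_j(M^{(2)}\delta_j+\varepsilon_j^{(2)})$ with $B_j=X_j^{(b)}(X_j^{(2)})^+$. This matrix has rank at most $d$ and operator norm at most $K_0$. Given block 1, the vector in parentheses has independent centered sub-Gaussian entries. Hence $\max_j\|b_j\|^2\le C\log N$ with probability tending to one.

Finally, apply the triangle inequality in $L^2$ to the terms $B_jM^{(2)}\delta_j$, and independence to the terms $B_j\varepsilon_j^{(2)}$. This bounds the conditional mean of $\|\bar b\|^2$ by $C(\rho+1/N)$. ∎

From now on we work on the event (S1). Let $\mathcal W=\mathbb E\sup_{u\in\mathcal K}\langle Z,u\rangle$, where $Z$ is a standard normal vector.

**Lemma S2.** *Suppose that $\bar\delta-z=v+e$, where $v\in\mathcal K$ and $v,e$ depend only on blocks 1–3. Then*
$$\mathcal E:=N\Big(\|\tilde\delta-\bar\delta\|^2+\frac{\|\bar b\|^2}m\Big)=O_p\Big(\frac{N\mathcal W^2}n+\mathcal W\sqrt{\frac Nn}+N\|e\|^2+\frac{N\rho}n+\frac1n\Big).$$

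*Proof.* Condition on blocks 1–3, and put $\Delta=\tilde\delta-z-v\in2\mathcal K$. Comparing $\tilde\delta$ with the feasible point $z+v$ on block 4 gives
$$\|M\Delta\|^2\le4\|Me+\bar b\|^2+4\langle\Delta,M^\top\bar\varepsilon\rangle .$$
We have $\mathbb E\|Me\|^2=m\|e\|^2$. Comparison of Rademacher and Gaussian averages gives
$$\mathbb E\sup_{u\in2\mathcal K}\langle u,M^\top\bar\varepsilon\rangle\le C\mathcal W\,\mathbb E\|\bar\varepsilon\|\le C\mathcal W\sqrt{m/N}.$$
The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) gives
$$\mathbb E\sup_{u\in2\mathcal K}\big|\|Mu\|-\sqrt m\|u\|\big|\le C\mathcal W .$$
These bounds control $\|\Delta\|^2$. The claim follows from $\tilde\delta-\bar\delta=\Delta-e$ and Lemma S1. ∎

**Lemma S3.** *Given blocks 1–4, the output of step 5 equals $\tau+m^{-1}\sum_i(\mathbf 1^\top M_i)\bar\varepsilon_i$ plus a centered remainder with variance at most $3\mathcal E/m$.*

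*Proof.* With $\Delta=\bar\delta-\tilde\delta$, the remainder is
$$\frac1m\sum_i\big\{(\mathbf 1^\top M_i)(M_i^\top\Delta+\bar b_i)-\mathbf 1^\top\Delta\big\}.$$
Its summands are independent and centered. Also, $\mathbb E(\mathbf 1^\top M_i)^2(M_i^\top\Delta+\bar b_i)^2\le3N\|\Delta\|^2+N\bar b_i^2$. ∎

### S2 Proof of Theorem 1

By (S1), $\|\bar\delta\|_1\le\sqrt{4s\rho}$. So $\bar\delta\in\mathcal K$, and we may take $e=0$. Also $\mathcal W\le Cs\log N/\sqrt n$. With $y=s\sqrt N\log N/n$, Lemma S2 gives $\mathcal E=O_p(y^2+y+1/n)$. Averaging Lemma S3 over the five rotations,
$$\sqrt n(\hat\tau_1-\tau)=\frac1{\sqrt n}\sum_{i=1}^n(\mathbf 1^\top M_i)\bar\varepsilon_i+O_p\big(\sqrt{y^2+y+1/n}\big).$$
The summands are independent and centered, with variance $\bar\sigma^2$ and bounded fourth moments. This gives the error bound. When $y\to0$, Lyapunov's theorem gives the normal limit.

In that case, $(N/n)\sum_i(\hat e_i-\bar\varepsilon_i)^2=o_p(1)$ because $\mathcal E=o_p(1)$. Also $(N/n)\sum_i\bar\varepsilon_i^2=\bar\sigma^2+o_p(1)$. Hence $\hat\sigma/\bar\sigma\to1$. ∎

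### S3 Proof of Theorem 2

For large $n$, Assumption 5 gives $\rho\le n^{-c/2}$, $\rho^D\le1/N$ and $\omega^3\rho\le1$. Let $\nu_k$ be the fraction of units $j$ with $\delta_{jk}\ne0$, so that $\sum_k\nu_k\le4s$. Since $|\sin(lu)|\le l|\sin u|$,
$$|\phi(a)|\le C|\sin(\omega a)|/\omega\le C\min(1/\omega,|a|).\tag{S2}$$

**Lemma S4.** *Condition on blocks 1 and 2. For $f\in\{g,\chi\}$ and fixed $q\ge2$,*

*(i) $|\mathbb E\hat f_k-\bar f_k|\le C\omega^2\rho\,\nu_k$;*

*(ii) $\|\hat f_k-\mathbb E\hat f_k\|_{L^q}\le e^{C_q\omega^2}(N^{-1/2}+\rho^{1/2}\nu_k)$;*

*(iii) $\operatorname{Var}(\sum_k\hat f_k)\le e^{C\omega^2}(1+s\rho)$.*

*Proof.* The $W_{ijk}$ are independent over $i$, with mean $a_{jk}/m$. For real $y$,
$$|(1+\mathrm iy/m)^m-e^{\mathrm iy}|\le\frac{y^2}{2m}e^{y^2/(2m)}.$$
Since $a_{jk}^2/m\le\rho$, this proves (i).

Let $E_{r,jk}=\sum_{|I|=r}\prod_{i\in I}(W_{ijk}-a_{jk}/m)$, where $I$ ranges over subsets of block 3. Expanding the products gives
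$$\hat f_k-\mathbb E\hat f_k=\sum_{r=1}^mV_{r,k},\qquad V_{r,k}=\frac1N\sum_jf_{r,jk}E_{r,jk},$$
where
$$f_{r,jk}=F_*1_{\{r=1\}}+\sum_lF_l(\mathrm il\omega)^r(1+\mathrm il\omega a_{jk}/m)^{m-r}.$$
These coefficients are real and bounded by $(C\omega)^r$. If $a_{jk}=0$, then $f_{r,jk}=f^{(r)}(0)$, which vanishes for $r<D$.

Terms with different $r$ are uncorrelated, and
$$|\mathbb EE_{r,jk}E_{r,j'k'}|\le\frac1{r!}\Big(\sum_i|\operatorname{Cov}(W_{ijk},W_{ij'k'})|\Big)^r.$$
Direct calculation gives
$$m\operatorname{Cov}(W_{ijk},W_{ij'k'})=\begin{cases}\sigma_j^21_{\{j=j'\}}+b_{ij}b_{ij'}+\sum_{l\ne k}\delta_{jl}\delta_{j'l},&k=k',\\ \delta_{jk'}\delta_{j'k},&k\ne k'.\end{cases}$$
For $k=k'$, the sum of absolute covariances is at most $1_{\{j=j'\}}+\rho$, by (S1) and the Cauchy–Schwarz inequality. Treating $r<D$ and $r\ge D$ separately,
$$\mathbb EV_{r,k}^2\le\frac{(C\omega)^{2r}}{r!}\Big(\frac{2^r}N+\rho\nu_k^2+\rho^D\Big).\tag{S3}$$

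We use hypercontractivity in the following form (Mossel et al. 2010, Section 3). Let $Q$ be a multilinear polynomial of degree $p$ in independent centered variables whose $L^q$ norms are at most $B$ times their $L^2$ norms. Then $\|Q\|_{L^q}\le(2B\sqrt{q-1})^p\|Q\|_{L^2}$.

The variable $V_{r,k}$ is multilinear of degree at most $2r$ in the treatments and errors. Summing over $r$, and using $\sum_ru^r/\sqrt{r!}\le\sqrt2e^{u^2}$ and $\rho^D\le1/N$, proves (ii).

For (iii), the terms with $k=k'$ are bounded by (S3), using $\sum_k\nu_k^2\le4s$. The terms with $k\ne k'$ total at most
$$\frac1{N^2}\sum_{j,j'}\sum_{k,k'}\sum_{r\ge1}\frac{(C\omega)^{2r}}{r!}|\delta_{jk'}\delta_{j'k}|^r\le e^{C\omega^2}\max_j\|\delta_j\|_1^2\le4s\rho\,e^{C\omega^2}.\qquad∎$$

**Proof of part (a).** We have
$$\sqrt m(\hat\tau_2-\tau)=\sum_k(\hat g_k-\bar g_k)-\sum_k\bar\phi_k .$$
By (S2) and Lemma S4(i), the bias is at most $Cs/\omega+Cs\omega^2\rho\le Cs/\omega$. For small $\epsilon$, Lemma S4(iii) bounds the variance by $C\sqrt s(1+s\rho)\le Cs^2/\log(es)$. ∎

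**Proof of part (b).** Here $x=s\sqrt N/n$ and $s\ge x\ge n^c$, so $\omega^2\asymp\log n$.

Take $q=64/c$, and take $\epsilon$ so small that $e^{C_q\omega^2}\le n^{c/16}/2$ for large $n$. Lemma S4, Markov's inequality and a union bound give, with probability tending to one,
$$|\hat f_k-\bar f_k|\le t+n^{-c/8}\nu_k\qquad\text{for all }k\text{ and }f\in\{g,\chi\}.$$
Since $0\le\bar\chi_k\le\nu_k$, it follows that
$$h_k\le2\nu_k,\qquad\bar\chi_k\le h_k+\min(2t,\nu_k)+n^{-c/8}\nu_k .$$
Soft thresholding is 1-Lipschitz, so also
$$|\sqrt m\,z_k-\bar g_k|\le\min(2t,|\bar g_k|)+n^{-c/8}\nu_k .$$

By (S2) and Hölder's inequality, $|\bar\phi_k|\le C\omega^{-1}\nu_k^{1-1/D}\bar\chi_k^{1/D}$. Apply the inequality $\nu^{1-1/D}y^{1/D}\le\nu/\log n+(\log n)^{D-1}y$ with $y=\min(2t,\nu_k)$. Since $\sqrt m\,\bar\delta_k=\bar\phi_k+\bar g_k$, we obtain for large $n$
$$\sqrt m|\bar\delta_k-z_k|\le\frac C\omega\nu_k^{1-1/D}h_k^{1/D}+\frac{C\nu_k}{\omega\log n}+C(\log n)^D\min(2t,\nu_k+|\bar g_k|).$$

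Split each coordinate of $\bar\delta-z$ in proportion to these three terms. The first two parts sum to an element $v$ of $\mathcal K$, because $\sum_k\nu_k\le4s$. Call the third part $e$. By (S1) and (S2), $\sum_k|\bar g_k|\le Cs\sqrt{\log N}$. Therefore
$$N\|e\|^2\le C(\log n)^{2D+1}Nts/n=C(\log n)^{2D+1}n^{c/8}x=o(x^2/\log n).$$

Hölder's and Jensen's inequalities, with $\sum_kh_k\le8s$, give
$$\mathcal W\le\frac{C}{\omega\sqrt m}\Big\{s^{1-1/D}\Big(\sum_kh_k\mathbb E|Z_k|^D\Big)^{1/D}+\frac{s\sqrt{\log N}}{\log n}\Big\}\le\frac{Cs}{\omega\sqrt n}.$$
Finally, $N\rho/n=C_0x^2\log N/s=o(x^2/\log n)$. Lemma S2 gives $\mathcal E=O_p(x^2/\log n)$, and Lemma S3 completes the proof. ∎

### S4 Proofs of Theorems 3 and 4

Set $\beta=0$ and $\theta_{jj}=0$. In this section $a_{jk}=\sqrt n\,\theta_{jk}$, $T=\sqrt n\,\tau$ and $\hat T=\sqrt n\,\hat\tau$. Let $U=M/\sqrt n$ have columns $u_k$, which are unit vectors. Then $Y_j=\sum_ka_{jk}u_k+\varepsilon_j$. Define
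$$Q_r(w)=\sum_{k,l}w_kw_l(u_k^\top u_l)^r .$$
Each $Q_r$ is a positive semidefinite form with unit diagonal. For odd $r$ and any fixed set $S$, symmetry of the design gives $\mathbb EQ_r(\mathbf 1_S)=|S|$.

**A signed measure.** Fix an integer $K\ge1$ and $B>0$, and put $A=K/B$. Bernstein's inequality gives $|P'(0)|\le A\sup_{[-B,B]}|P|$ for polynomials $P$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, $P\mapsto P'(0)$ is represented by a signed measure $\eta$ on $[-B,B]$ with $\|\eta\|_{\rm TV}\le A$. Replace $\eta$ by its odd part.

The moments of $\eta$ then satisfy $\eta_1=1$, and $\eta_r=0$ for even $r$ and for $3\le r\le K$. Also $|\eta_r|\le AB^r$. Put $\zeta=\sum_{r\ge3}\eta_r^2/r!$. We use two choices:
$$K=1,\ B\le1:\quad\zeta\le B^4;\qquad\qquad B^2=\frac K{2e}:\quad A^2=2eK,\quad\zeta\le A^22^{-K}.\tag{S4}$$
The last bound follows from $r!\ge(K/e)^r$ for $r>K$.

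**The prior.** Fix $\gamma\in(0,1/2]$ and a probability vector $p$. Let $\mu\in\mathbb R^N$ satisfy $|\mu_k|\le\gamma sp_k/A$. Given $\mu$, each unit $j$ independently makes $s$ independent draws.

A draw is empty with probability $1-\gamma$. Otherwise it consists of a label $k$ and an amplitude, according to the nonnegative measure
$$\sum_k\delta_k\otimes\Big(\gamma p_k\frac{|\eta|}{\|\eta\|_{\rm TV}}+\frac{\mu_k}s\,\eta\Big),$$
whose total mass is $\gamma$. Here $\delta_k$ is a point mass. For $k\ne j$, let $a_{jk}$ be the sum of the amplitudes with label $k$. Draws with label $j$ are discarded.

The resulting parameter lies in $\Theta(s)$. Since $|\eta|$ is symmetric,
$$T_\mu:=\mathbb E(T\mid\mu)=(1-1/N)\mathbf 1^\top\mu,\qquad\operatorname{Var}(T\mid\mu)\le sB^2/N .$$

We let $\mu$ be a linear function of a vector $\vartheta$ with independent coordinates. The coordinate $\vartheta_l$ has density $\ell_l^{-1}\cos^2\{\pi\vartheta_l/(2\ell_l)\}$ on $[-\ell_l,\ell_l]$. Choose a direction $\dot\vartheta$, which may depend on $M$, and let $w$ be the corresponding direction of $\mu$. Let $w^{(j)}$ be $w$ with its $j$th entry set to zero. Define
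$$J=\pi^2\sum_l\frac{\dot\vartheta_l^2}{\ell_l^2},\qquad\mathcal I=J+\frac1{1-\gamma}\sum_{j=1}^N\sum_{r\ge1}\frac{\eta_r^2}{r!}Q_r(w^{(j)}).$$

**Lemma S5.** *For every estimator and every $r>0$, conditionally on $M$,*
$$(1-1/N)\,|\mathbf 1^\top w|\ \mathbb P(|\hat T-T_\mu|<r)\le\big[\mathcal I\ \mathbb E\min\{(\hat T-T_\mu)^2,r^2\}\big]^{1/2}.\tag{S5}$$
*Consequently,*
$$\mathbb P(|\hat T-T|\le r\mid M)\le\frac{2r\sqrt{\mathcal I}}{(1-1/N)|\mathbf 1^\top w|}+\frac{sB^2}{Nr^2}.\tag{S6}$$

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^n$. Let $\Pi$ be the law of the contribution of one draw to $Y_j$. Given $\mu$, the density of $Y_j$ is $f=\varphi*\Pi^{*s}$. Its derivative in direction $w$ is $\dot f=(\varphi\Lambda)*\Pi^{*(s-1)}$, where
$$\Lambda(y)=\sum_{k\ne j}w_k\int e^{a u_k^\top y-a^2/2}\,\eta(da).$$
The label $j$ contributes nothing because $\eta_0=0$.

Empty draws give $f\ge(1-\gamma)\,\varphi*\Pi^{*(s-1)}$. By the Cauchy–Schwarz inequality,
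$$\dot f^2\le\{\varphi*\Pi^{*(s-1)}\}\{(\varphi\Lambda^2)*\Pi^{*(s-1)}\}.$$
Hence
$$(1-\gamma)\int\frac{\dot f^2}f\le\int\varphi\Lambda^2=\sum_{k,l\ne j}w_kw_l\iint e^{aa'u_k^\top u_l}\eta(da)\eta(da')=\sum_{r\ge1}\frac{\eta_r^2}{r!}Q_r(w^{(j)}).$$

The units are independent given $\mu$, and the prior has Fisher information $J$ in direction $\dot\vartheta$. So the score $\mathcal S$ of the joint density of $(\vartheta,Y)$ in that direction satisfies $\mathbb E\mathcal S^2\le\mathcal I$.

Let $\psi(u)=\max\{-r,\min(u,r)\}$. The prior density vanishes on the boundary of its support, so integration by parts gives
$$(1-1/N)\,\mathbf 1^\top w\ \mathbb E\psi'(\hat T-T_\mu)=\mathbb E\{\psi(\hat T-T_\mu)\,\mathcal S\}.$$
The Cauchy–Schwarz inequality yields (S5). Applying (S5) with $2r$, and Chebyshev's inequality to $T-T_\mu$, yields (S6). ∎

**Step 1: the root-$n$ bound and Theorem 3(b).** Take $K=1$, $B=s^{-1/2}$, $\gamma=s^{-1/4}/2$ and $p_k=1/N$. Let $\mu=\vartheta\mathbf 1$ with $\ell=s^{1/4}/(2N)$, and let $w=\mathbf 1$. Then $sB^2/N=1/N$, and by (S4),
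$$\mathbb E\mathcal I\le N^2\Big(\frac{1+s^{-2}}{1-\gamma}+\frac{4\pi^2}{\sqrt s}\Big).$$
For a small constant $r$ and large $n$, (S6) makes $\mathbb P(|\hat T-T|\le r)$ as small as we wish. The prior does not depend on $M$, so $r^*\ge c_1/\sqrt n$.

If $s\to\infty$, then $\mathbb E\mathcal I\le\{1+o(1)\}N^2$. Put $\mathcal R=\mathbb E\min\{(\hat T-T_\mu)^2,r^2\}$. Averaging (S5) over $M$, and using the Cauchy–Schwarz and Markov inequalities, gives
$$1-\mathcal R/r^2\le\{1+o(1)\}\sqrt{\mathcal R}.$$
Hence $\mathcal R\ge(1-r^{-2})^2-o(1)$. Replacing $T_\mu$ by $T$ changes $\mathcal R$ by at most $2r/\sqrt N$. This proves part (b).

**Step 2: a direction invisible in the mean.** Let $H=\{1,\dots,2n\}$. By Bai and Yin (1993), the extreme singular values of the $n\times2n$ matrix $U_H$ converge to $\sqrt2\pm1$. We work on the event that they lie in $[1/3,3]$. Define
$$w_{H^c}=\mathbf 1,\qquad w_H=v=-U_H^+U_{H^c}\mathbf 1,$$
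so that $Uw=0$.

Given $U_H$, the vector $U_{H^c}\mathbf 1$ is centered with covariance $\{(N-2n)/n\}I$. Therefore $\mathbb E\|v\|^2\le CN$ and $\mathbb E(\mathbf 1^\top v)^2\le CN$. It follows that $\|w\|^2=O_p(N)$, and that $\mathbf 1^\top w\ge N/3$ with probability tending to one.

Since $Uw=0$, we have $\sum_jQ_1(w^{(j)})=\|w\|^2$. For odd $r\ge3$, the triangle inequality gives
$$\sum_jQ_r(w^{(j)})\le2NQ_r(w)+2\|w\|^2 .$$
The Schur product theorem shows that the entrywise powers of $U_H^\top U_H$ have operator norm at most $9$. Hence $Q_r(w)\le2Q_r(\mathbf 1_{H^c})+18\|v\|^2$. Taking expectations and summing over $r$,
$$\mathcal I-J=O_p(N+\zeta N^2).\tag{S7}$$

**Step 3: Theorem 3(a).** By Step 1, we may assume that $x\ge x_0$ for a large constant $x_0$. Take $K=\lceil2\log_2x\rceil$, $B^2=K/(2e)$ and $\gamma=1/2$. Let $p$ spread mass $1/2$ uniformly on each of $H$ and $H^c$.

Let $\mu_k=\vartheta_0$ on $H^c$ and $\mu_k=\vartheta_k$ on $H$, with
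$$\ell_0=\frac{s}{4A(N-2n)},\qquad\ell_k=\frac s{8An}.$$
This prior does not depend on $M$. Only the direction $\dot\vartheta=(1,v)$ does. We have
$$J=O_p\Big(\frac{A^2N^2}{s^2}+\frac{A^2n^2N}{s^2}\Big)=O_p\Big(\frac{KN^2}{x^2}\Big).$$
Also $\zeta\le2eK/x^2$ by (S4), and $x^2\le N$ because $s\le n$. Thus (S7) gives $\mathcal I=O_p(KN^2/x^2)$.

Take $r=c'x/\sqrt K$ in (S6). The first term is $O_p(c')$, and the second is at most $K^2/(c'x)^2$. Choose $c'$ small and then $x_0$ large. Averaging over $M$ makes $\mathbb P(|\hat T-T|\le r)$ smaller than $1-\alpha$. Since $K\asymp\log(e+x)$, part (a) follows. ∎

**Step 4: Theorem 4.** The prior may now depend on $M$. For $s$ below any fixed constant, use (S6) with the prior of Step 1, for which $\mathcal I=O_p(N^2)$.

Otherwise take $K=\lceil2\log_2s\rceil$, $B^2=K/(2e)$ and $\gamma=1/2$. With $w$ from Step 2, let $p_k=|w_k|/\|w\|_1$ and $\mu=\vartheta w$, where $\ell=s/(2A\|w\|_1)$. Since $\|w\|_1^2\le N\|w\|^2$, we have $J=O_p(KN^2/s^2)$. By (S7) and $s^2\le N$, also $\mathcal I=O_p(KN^2/s^2)$.

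Take $r=c's/\sqrt K$ in (S6), and choose the constants as in Step 3. On an event of probability at least $1-\alpha'$ that depends only on $M$, every estimator then has $\mathbb P(|\hat T-T|\le r\mid M)<1-\alpha$. ∎
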